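\documentclass[DIV=12]{scrartcl}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[hidelinks]{hyperref}

\newcommand{\GC}{\mathsf{GC}^2}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\old}{old}
\DeclareMathOperator{\new}{new}
\newcommand{\Num}{\mathsf{Num}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Cell}{\mathsf{Cell}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\Col}{\mathsf{Col}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Same}{\mathsf{Same}}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\Halt}{\mathsf{Halt}}
\newcommand{\In}{\mathsf{In}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
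\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Combining Single-Head Frontier-One Rules and Functional Dependencies:\\
The Arity Threshold Is Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amarilli and Benedikt showed that query answering is decidable for single-head
\emph{frontier-one} existential rules, \emph{functional dependencies} (FDs), and
constraints in the guarded two-variable fragment with counting ($\GC$), provided
that the rules and FDs are \emph{non-conflicting}. They also showed that it is
undecidable without this condition, using relations of unbounded arity.

We determine up to which arity the condition can be dropped, for FDs with
non-empty determiners and entailment over arbitrary models. We first show that
query answering is undecidable for a fixed set of single-head frontier-one rules
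over unary relations and one relation of arity five, with three unary FDs, a
fixed atomic query, and no $\GC$ constraints. We then show that this arity is
optimal. When all relations have arity at most four, conjunctive query answering
is decidable for single-head frontier-one rules, FDs and $\GC$ constraints,
whatever the conflicts between them.
\end{abstract}

\section{Introduction}

In \emph{query answering} (QA) we are given some facts, some constraints and a
conjunctive query, and we ask whether the query holds in all models of the facts
and constraints. Two common kinds of constraints are \emph{existential rules},
which require tuples to exist, and \emph{functional dependencies} (FDs), which
require elements to be equal. Their combination is undecidable even for
inclusion dependencies~\cite{Mit83,CV85,CLR03}. The usual remedy is the
\emph{non-conflicting} condition~\cite{CLR03,CGP12}, which ensures that the FDs
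have no effect once the initial facts satisfy them.

Amarilli and Benedikt~\cite{AB15} studied this combination for
\emph{frontier-one} rules, whose body and head share a single variable. They
proved that single-head frontier-one rules and non-conflicting FDs have
decidable QA, even together with arbitrary $\GC$ constraints on the unary and
binary relations \cite[Theorem~5.3]{AB15}. Such a rule can only conflict with an
FD if its head repeats a variable. For instance, suppose that in
$\mathsf{Reports}(e,m,d)$ the employee~$e$ determines the manager~$m$. Then the
rule $\mathsf{Director}(x)\to\exists d~\mathsf{Reports}(x,x,d)$ is excluded.
Some restriction is needed, because QA is otherwise undecidable
\cite[Theorem~5.1]{AB15}. However, the arity in that proof grows with the input,
whereas at arity two conflicts are harmless, as FDs are then expressible
in~$\GC$.

Up to which arity can we do without the non-conflicting condition? This paper
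shows that the answer is four. Throughout, FDs have non-empty determiners and
models may be infinite.

Our main result (Section~\ref{sec:neg}) is the lower bound. QA is undecidable
for a fixed set of single-head frontier-one rules over unary relations and one
relation of arity five with the FDs $1\to3$, $2\to3$ and $4\to5$. The reduction
of~\cite{AB15} encodes equations between functions, and spends positions on each
function. We use a different mechanism. Rules guess a new element for each
column reference in a grid, and use the columns already built to work out which
old element it must be merged with.

We then show (Section~\ref{sec:pos}) that five cannot be lowered. For relations
of arity at most four, QA is decidable for single-head frontier-one rules,
arbitrary FDs, and $\GC$ constraints. The same holds for the more general
head-non-looping rules of~\cite{AB15}. Here the FDs cannot be ignored, as they
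can make an element behave like a constant. We classify the sets of FDs on four
positions and obtain countermodels of finite treewidth in each case.

\paragraph{Related work.}
The closest results are the two theorems of~\cite{AB15} just mentioned; we know
of no later work that bounds the arity at which the first one fails for
conflicting rules. Unary inclusion dependencies and FDs are decidable in any
arity, even over finite models~\cite{AB20}, but such rules have no repeated
variables and never conflict. FDs have also been added to higher-arity
description logics, where unary FDs cause undecidability~\cite{CDL01}. Those
logics have inclusions between relations, which are not frontier-one.

Both of our proofs involve elements that are pinned down by a functional path
from a distinguished element. These are the \emph{new nominals} of description
logics with nominals, inverses and counting. Rudolph and Glimm~\cite{RG10}
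proved QA decidable for $\mathcal{ALCHOIQ}b$ by replacing parts of an unraveled
countermodel with limits, so that finitely many new nominals remain.
Lemma~\ref{lem:keyed} adapts their idea to FDs with composite determiners. We
also use unraveling for $\GC$~\cite{Kaz04,PH09,AB15}, a gluing of models in the
style of fusions~\cite{BLSW02}, and the standard passage from finite treewidth
to decidability~\cite{Cou89,FLOR23}.

\section{Preliminaries}

\paragraph{Facts, queries, QA.}
Signatures are finite and relational, without constants. A \emph{fact} is a
conjunction of atoms, read existentially. A \emph{conjunctive query} (CQ) is an
existentially quantified conjunction of atoms. Given a fact~$F$,
constraints~$\Theta$ and a Boolean CQ~$q$, a \emph{countermodel} is a finite or
infinite interpretation that satisfies $F$ and $\Theta$ but not~$q$. QA asks
whether there is no countermodel.

\paragraph{Existential rules.}
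A \emph{frontier-one rule} has the form
$\phi(x,\mathbf{x})\to\exists\mathbf{y}~\psi(x,\mathbf{y})$, where the
\emph{body}~$\phi$ and \emph{head}~$\psi$ are conjunctions of relational atoms
that share only the variable~$x$. Universal quantifiers are implicit, commas
denote conjunction, and variables may be repeated. The rule is
\emph{single-head} if $\psi$ is one atom. More generally, it is
\emph{head-non-looping}~\cite{AB15} if every cycle in the incidence graph of the
atoms and variables of~$\psi$ goes through exactly two atoms, both binary.

\paragraph{Functional dependencies.}
An FD $L\to j$ on a relation~$R$ consists of a set~$L$ of positions, its
\emph{determiner}, and a position $j\notin L$. It says that $R$-tuples which
agree on~$L$ agree on~$j$. It is \emph{unary} if $|L|=1$. As in~\cite{AB20},
\emph{determiners are non-empty}, except in Proposition~\ref{prp:empty}. A
set~$X$ of positions is \emph{closed} if $L\subseteq X$ implies $j\in X$ for each
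FD $L\to j$. Intersections of closed sets are closed, and $\cl(X)$ is the least
closed superset of~$X$. We call $X$ a \emph{key} if $\cl(X)$ contains all
positions.

\paragraph{Arity-two constraints.}
$\GC$ is the guarded two-variable fragment over the unary and binary relations,
with counting quantifiers guarded by binary atoms that contain both
variables~\cite{Kaz04,PH09}. We treat FDs on binary relations as $\GC$
constraints.

\paragraph{Treewidth.}
The treewidth of an interpretation is that of its Gaifman graph. For each~$w$,
it is decidable whether a first-order sentence has a countable model of
treewidth at most~$w$~\cite{Cou89}. First-order entailment is semi-decidable.
Hence QA is decidable for any class of first-order constraints such that every
instance with a countermodel has a countable one of finite treewidth
\cite[Theorem~7]{FLOR23}.

\section{Negative Results at Arity Five}
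\label{sec:neg}

Let $R$ have arity five, and let $\Phi_5$ consist of the FDs $1\to3$, $2\to3$
and $4\to5$ on~$R$.

\begin{theorem}
\label{thm:five}
There is a fixed set $\Delta$ of single-head frontier-one rules, over $R$ and
unary relations, such that it is undecidable, given a fact~$F$, whether
$F\wedge\Delta\wedge\Phi_5\models\exists p~\Halt(p)$.
\end{theorem}

The rules build a grid. Its rows and columns are both indexed by elements that
we call \emph{numbers}. Each number has an infinite row of \emph{cells}, and each
cell refers to a number as its column.

\paragraph{Equality patterns.}
We store five binary relations in $R$ and tell them apart by their repeated
variables. The following are abbreviations for CQs, to be expanded in rule
bodies with fresh variables:
\begin{align*}
\Pred(y,x) &:= \exists w~R(y,x,w,y,x)\\
\Row(p,x) &:= R(p,p,x,p,x)\\
\First(x,p) &:= \exists s~\Num(x),R(p,p,x,s,p)\\
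\Next(p,p') &:= \exists xs~R(p,p',x,s,s)\\
\Col(p,v) &:= \exists xw~\Cell(p),R(x,v,w,p,x)
\end{align*}
Three more abbreviations compare columns:
\begin{align*}
\Succ(v,v') &:= \exists pp'~\Col(p,v),\Next(p,p'),\Col(p',v')\\
\Same(p,p') &:= \exists v~\Col(p,v),\Col(p',v)\\
\Shift(p,p') &:= \exists r~\Same(p,r),\Next(r,p')
\end{align*}

\paragraph{Building the grid.}
The first rules create numbers and cells:
\begin{align}
\Num(x)&\to\exists wst~R(x,x,w,s,t) \label{r:tie}\\
\Zero(x)&\to\exists w~R(x,x,w,w,x) \label{r:zero}\\
\Mark(p),\Row(p,x)&\to\exists yw~R(y,x,w,y,x) & \Pred(y,x)&\to\Num(y) \label{r:pred}\\
\Num(x)&\to\exists ps~R(p,p,x,s,p) & \First(x,p)&\to\Cell(p) \label{r:first}\\
\Cell(p)&\to\exists x~R(p,p,x,p,x) \label{r:row}\\
\Cell(p)&\to\exists p'xs~R(p,p',x,s,s) & \Next(p,p')&\to\Cell(p') \label{r:next}\\
\Cell(p)&\to\exists xvw~R(x,v,w,p,x) & \Col(p,v)&\to\Num(v) \label{r:col}
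\end{align}
So far, different rows may use unrelated numbers as columns. We force them to
agree, one column at a time. A number which ought to be $j+1$ has its $j$-th cell
\emph{marked}, counting from~$0$. It then gets a predecessor whose mark is one
cell further left, and so on down to a number labeled $\Zero$:
\begin{align}
\First(x,p),\Col(p,v)&\to\Zero(v) \label{r:base}\\
\Succ(x,x'),\Zero(x),\First(x',p')&\to\Mark(p') \label{r:up0}\\
\Succ(x,x'),\Row(p,x),\Row(p',x'),\Shift(p,p'),\Mark(p)&\to\Mark(p') \label{r:up}\\
\Pred(x,x'),\First(x',p'),\Mark(p')&\to\Zero(x) \label{r:down0}\\
\Pred(x,x'),\Row(p,x),\Row(p',x'),\Shift(p,p'),\Mark(p')&\to\Mark(p) \label{r:down}
\end{align}
The FDs merge the zeros of these chains of predecessors, and then merge the
chains step by step. Moving a mark between two rows requires the rows to agree
on a column. This is not circular, because identifying column $j+1$ only uses
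earlier columns.

Let $\Delta_0$ consist of rules \eqref{r:tie}--\eqref{r:down}. In a model
of~$\Phi_5$, write $f$, $g$ and $h$ for the partial functions given by $1\to3$,
$2\to3$ and $4\to5$.

\begin{lemma}[Grid]
\label{lem:grid}
Let $n_0$ satisfy $\Num$ and $\Zero$ in a model of $\Delta_0\wedge\Phi_5$. Then
$n_j:=h^j(n_0)$ is defined for all $j\in\NN$, and there are elements $p_{i,j}$
such that, for all $i,j\in\NN$,
\[
\First(n_i,p_{i,0}),\quad \Row(p_{i,j},n_i),\quad
\Next(p_{i,j},p_{i,j+1}),\quad \Col(p_{i,j},n_j).
\]
\end{lemma}

We must also check that the five patterns do not interfere, so that the grid need
not collapse.

\begin{lemma}[Standard model]
\label{lem:standard}
There is a model of $\Delta_0\wedge\Phi_5$ with $\Num=\NN$, $\Zero=\{0\}$, and
pairwise distinct cells $p_{i,j}$, in which $\Pred$, $\First$, $\Row$, $\Next$
and $\Col$ hold exactly of the pairs $(i,i+1)$, $(i,p_{i,0})$, $(p_{i,j},i)$,
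$(p_{i,j},p_{i,j+1})$ and $(p_{i,j},j)$, respectively.
\end{lemma}

Rules with unary heads can now run a Turing machine on the grid, which gives
Theorem~\ref{thm:five}. The proofs are in Appendix~\ref{apx:neg}.

\paragraph{Empty determiners.}
The definition of FDs in~\cite{AB15} does not explicitly exclude an empty
determiner. Such an FD makes a position constant, so it simulates a nominal. A
variant of our construction shows that the next section has to exclude it.

\begin{proposition}
\label{prp:empty}
If one FD with an empty determiner is allowed, then QA is undecidable for
single-head frontier-one rules and FDs on relations of arity at most four.
\end{proposition}

\section{From Arity Four to Finite Treewidth}
\label{sec:pos}

We now show that Theorem~\ref{thm:five} is optimal, even for a much richer
language.

\begin{theorem}
\label{thm:four}
On signatures of arity at most four, QA is decidable for head-non-looping
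frontier-one rules, FDs with non-empty determiners, and $\GC$ constraints.
\end{theorem}

We give the steps of the argument here, and their proofs in
Appendix~\ref{apx:pos}.

\paragraph{Classifying FDs.}
The bound on the arity is only used to limit the shape of the FDs.

\begin{definition}
The \emph{apex} $A$ of a relation is the intersection of the sets $\cl(L)$ over
its FDs $L\to j$, or the set of all positions if it has no FD. The relation is
\emph{almost keyed} if it has a position~$\ell$ such that, for every non-closed
$X\supseteq A$, the set $\cl(X)$ contains all positions other than~$\ell$. It is
\emph{split} if it has arity four and, up to renumbering, $\cl(\{1\})=\{1,2\}$
and $\cl(\{3\})=\{3,4\}$.
\end{definition}

\begin{example}
\label{exa:keyed}
A relation whose determiners are all keys is almost keyed. So is a relation of
arity four with the FDs $1\to2$, $2\to1$, $1\to4$ and $3\to4$: take $A=\{4\}$ and
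$\ell=3$. The relation of Section~\ref{sec:neg} is neither almost keyed nor
split.
\end{example}

\begin{lemma}[Classification]
\label{lem:classify}
Every relation of arity three or four is almost keyed or split.
\end{lemma}

Theorem~\ref{thm:four} therefore follows from the next statement, which also
gives decidability for almost keyed relations of any arity.

\begin{proposition}
\label{prp:tw}
Assume that each relation of arity above two is almost keyed or split. If an
instance of QA with head-non-looping frontier-one rules, FDs and $\GC$
constraints has a countermodel, then it has a countable one of finite treewidth.
\end{proposition}

\paragraph{Simple heads.}
A \emph{simple formula} is a CQ with one free variable~$x$ that consists of an
atom containing~$x$ and of unary atoms on the variables of that atom. We may
assume that all rule heads are simple. Indeed, we can replace the binary atoms on
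the same two variables of a head by one fresh binary atom, which implies them by
a $\GC$ constraint. We join the other connected components of the head to the
frontier variable by fresh binary atoms. The head is now a tree of atoms, which
we cut into simple heads by naming its subtrees with fresh unary relations. The
new constraints imply the old ones, and each model of the old ones expands to a
model of the new ones.

\paragraph{Parts and substitutes.}
Fix a countable countermodel~$\I$, and let $C$ be the set of elements of a match
of the fact. Name each element of~$C$ by a fresh unary relation. Let $k$ bound
the arities and the number of variables in the query and in each rule. The
\emph{type} of an element is the set of CQs, with one free variable and at most
$k$ variables in all, that it satisfies in~$\I$. There are finitely many types.

We partition the non-unary tuples of $\I$ into \emph{parts}. The binary tuples
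form one part. The tuples of each split relation form one part. The tuples of
each almost keyed relation of arity above two are grouped by their values on the
apex. Thus two tuples of a relation that agree on a determiner are in the same
part.

We view each part~$P$ as an interpretation on $\dom(\I)$ that also has the unary
relations of~$\I$. The \emph{color} of an element in~$P$ consists of its type and
of the set of simple formulas that it satisfies in~$P$. A \emph{colored
interpretation} assigns to each element one color, and the unary relations that
this color prescribes.

\begin{definition}
A \emph{substitute} for a part $P$ is a countable colored interpretation~$\J$ of
finite treewidth such that:
\begin{description}
\item[(Base)] $\J$ contains the restriction of $P$ to $C$, and uses the same
  colors as~$P$;
\item[(Local)] the restriction of $\J$ to any set of at most $k$ elements has a
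  color-preserving homomorphism to~$P$;
\item[(Witness)] each element satisfies the simple formulas listed in its color;
\item[(FD)] $\J$ satisfies the FDs.
\end{description}
For the binary part we also require a \emph{covering map} from $\J$ to~$P$. This
is a color-preserving surjection which maps the neighbors of each element
bijectively to those of its image, and is an isomorphism on each singleton and
each pair of neighbors.
\end{definition}

The parts can be treated independently, by attaching substitutes to each other at
single elements.

\begin{lemma}[Gluing]
\label{lem:glue}
If every part has a substitute, then there is a countable countermodel of finite
treewidth.
\end{lemma}

\paragraph{Unraveling.}
For the binary part we use the usual unraveling. For a split relation we unravel
the graph formed by the two halves of the tuples, and lift just enough tuples to
provide witnesses.

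\begin{lemma}
\label{lem:split}
The binary part and the parts of split relations have substitutes.
\end{lemma}

\paragraph{Relaxing.}
In a part of an almost keyed relation, the values on the apex occur in all
tuples, so we do not duplicate them. They may also occur at other positions: in
Example~\ref{exa:keyed}, a rule with head $\exists yu~R(x,y,u,x)$ asks for this.
The FDs then determine further elements, which cannot be duplicated either, and
there may be infinitely many of these. Following the idea of~\cite{RG10}, we use
compactness to replace each step of the unraveling by one from a finite set. The
replacement looks the same up to depth~$k$, and within that depth it pins down no
additional element.

\begin{lemma}
\label{lem:keyed}
The parts of almost keyed relations have substitutes.
\end{lemma}

Lemmas~\ref{lem:glue}--\ref{lem:keyed} prove Proposition~\ref{prp:tw}, and hence
Theorem~\ref{thm:four}.

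\paragraph{Complexity.}
Because it uses compactness, the proof gives no explicit bound on the treewidth,
and we claim no complexity bound for Theorem~\ref{thm:four}.

\section{Conclusion}

For FDs with non-empty determiners, the non-conflicting condition can be removed
from the decidability theorem of~\cite{AB15} exactly when arities are bounded by
four. At arity five, undecidability needs only three unary FDs, and holds with
the rules and the query fixed.

We leave open the complexity at arities three and four, and the threshold for QA
over finite models. Our lower bound uses joins in rule bodies, so the threshold
for rules with one body atom may be higher. It would also be interesting to
classify, in every arity, the sets of FDs that can be combined with all
single-head frontier-one rules.

\begin{thebibliography}{BLSW02}

\bibitem[AB15]{AB15}
A.~Amarilli and M.~Benedikt.
Combining existential rules and description logics.
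In \emph{IJCAI}, 2015. Numbering follows the extended version, arXiv:1505.00326.

\bibitem[AB20]{AB20}
A.~Amarilli and M.~Benedikt.
Finite open-world query answering with number restrictions.
\emph{ACM Trans. Comput. Logic}, 2020. arXiv:2003.02521.

\bibitem[BLSW02]{BLSW02}
F.~Baader, C.~Lutz, H.~Sturm, and F.~Wolter.
Fusions of description logics and abstract description systems.
\emph{JAIR}, 16, 2002.

\bibitem[CDL01]{CDL01}
D.~Calvanese, G.~De~Giacomo, and M.~Lenzerini.
Identification constraints and functional dependencies in description logics.
In \emph{IJCAI}, 2001.

\bibitem[CGP12]{CGP12}
A.~Cal\`i, G.~Gottlob, and A.~Pieris.
Towards more expressive ontology languages: The query answering problem.
\emph{Artif. Intell.}, 193, 2012.

\bibitem[CLR03]{CLR03}
A.~Cal\`i, D.~Lembo, and R.~Rosati.
On the decidability and complexity of query answering over inconsistent and
incomplete databases.
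In \emph{PODS}, 2003.

\bibitem[Cou89]{Cou89}
B.~Courcelle.
The monadic second-order logic of graphs, II: Infinite graphs of bounded width.
\emph{Math. Systems Theory}, 21, 1989.

\bibitem[CV85]{CV85}
A.~K. Chandra and M.~Y. Vardi.
The implication problem for functional and inclusion dependencies is undecidable.
\emph{SIAM J. Comput.}, 14(3), 1985.

\bibitem[FLOR23]{FLOR23}
T.~Feller, T.~S. Lyon, P.~Ostropolski-Nalewaja, and S.~Rudolph.
Decidability of querying first-order theories via countermodels of finite width.
arXiv:2304.06348.

\bibitem[Kaz04]{Kaz04}
Y.~Kazakov.
A polynomial translation from the two-variable guarded fragment with number
restrictions to the guarded fragment.
In \emph{JELIA}, 2004.

\bibitem[Mit83]{Mit83}
J.~C. Mitchell.
The implication problem for functional and inclusion dependencies.
\emph{Information and Control}, 56(3), 1983.

\bibitem[PH09]{PH09}
I.~Pratt-Hartmann.
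Data-complexity of the two-variable fragment with counting quantifiers.
\emph{Inf. Comput.}, 207(8), 2009.

\bibitem[RG10]{RG10}
S.~Rudolph and B.~Glimm.
Nominals, inverses, counting, and conjunctive queries or: Why infinity is your
friend!
\emph{JAIR}, 39, 2010. arXiv:1401.3849.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:neg}: Negative Results at Arity Five}
\label{apx:neg}

\subsection{Proof of Lemma~\ref{lem:grid}: Every model contains a grid}

By~\eqref{r:tie}, $f$ and $g$ are defined and equal on $\Num$.
By~\eqref{r:row}, every cell~$p$ satisfies $f(p)=g(p)=h(p)$ and $\Row(p,f(p))$.
Let $z:=f(n_0)$ and $N:=\{x\in\Num\mid f(x)=z\}$. We make three observations.

\begin{enumerate}
\item[(a)] The only element of $N$ that satisfies $\Zero$ is $n_0$. Indeed,
by~\eqref{r:zero}, every such element equals $h(z)$.

\item[(b)] For each $x\in N$ we can choose cells $p_j(x)$ and elements
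$v_j(x)\in N$, for $j\in\NN$, with
\[
\First(x,p_0(x)),\quad \Row(p_j(x),x),\quad
\Next(p_j(x),p_{j+1}(x)),\quad \Col(p_j(x),v_j(x)).
\]
Rule~\eqref{r:first} gives $p_0(x)$, with $f(p_0(x))=x$. Rule~\eqref{r:next}
gives $p_{j+1}(x)$, with $g(p_{j+1}(x))=f(p_j(x))$. Hence $f$, $g$ and $h$ map
all these cells to~$x$. Rule~\eqref{r:col} gives a tuple $(x',v,w,p_j(x),x')$
with $\Num(v)$. Then $x'=h(p_j(x))=x$, so $g(v)=w=f(x)=z$, and we take
$v_j(x):=v$.

\item[(c)] If $x\in N$ and some $p_i(x)$ is marked, then there is $y\in N$ with
$\Pred(y,x)$ and $h(y)=x$. This is rule~\eqref{r:pred}, whose tuple gives
$f(y)=g(x)=z$.
\end{enumerate}

We show by induction on $j$ that $n_j$ is defined and that $v_j(x)=n_j$ for
\emph{all} $x\in N$. For $j=0$, use~\eqref{r:base} and~(a). Assume the claim up
to~$j$. For $i\le j$ and $y,y'\in N$, the cells $p_i(y)$ and $p_i(y')$ then share
the column~$n_i$, so
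\begin{equation}
\Shift(p_i(y),p_{i+1}(y'))\quad\text{for all } i\le j \text{ and } y,y'\in N.
\tag{$*$}
\end{equation}

We first claim that if $y\in N$ and $p_i(y)$ is marked, with $i\le j$, then
$y=h(n_i)$. We use induction on~$i$. Take the predecessor $y'$ of~$y$ given
by~(c). If $i=0$, then $y'=n_0$ by~\eqref{r:down0} and~(a). If $i>0$, then
$p_{i-1}(y')$ is marked by~\eqref{r:down} and~$(*)$, so $y'=h(n_{i-1})=n_i$. In
both cases $y=h(y')=h(n_i)$.

Now fix $x\in N$ and write $v_i$ for $v_i(x)$. By~(b), $\Succ(v_i,v_{i+1})$ holds
for all~$i$. Rule~\eqref{r:up0} marks $p_0(v_1)$. Rule~\eqref{r:up} and~$(*)$ then
mark $p_1(v_2),\ldots,p_j(v_{j+1})$ in turn. By the claim, $v_{j+1}=h(n_j)$,
which completes the induction.

In particular $n_i=v_i(n_0)$ is in~$N$, and we take $p_{i,j}:=p_j(n_i)$. \qed

\subsection{Proof of Lemma~\ref{lem:standard}: The standard model}

The domain consists of $\NN$ and of distinct further elements $z$, $\star$, $s_i$
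and $p_{i,j}$. We let $\Cell$ hold of the $p_{i,j}$, and $\Mark$ of the
$p_{j+1,j}$. For all $i,j\in\NN$, the relation $R$ has the following tuples:
\[
\begin{array}{ll@{\qquad\qquad}ll}
\text{(i)} & (i,\,i,\,z,\,z,\,0) &
\text{(iv)} & (p_{i,j},\,p_{i,j},\,i,\,p_{i,j},\,i)\\
\text{(ii)} & (i,\,i+1,\,z,\,i,\,i+1) &
\text{(v)} & (p_{i,j},\,p_{i,j+1},\,i,\,\star,\,\star)\\
\text{(iii)} & (i,\,j,\,z,\,p_{i,j},\,i) &
\text{(vi)} & (p_{i,0},\,p_{i,0},\,i,\,s_i,\,p_{i,0})
\end{array}
\]
The FDs hold. Both $f$ and $g$ map $i$ to~$z$ and $p_{i,j}$ to~$i$, and $h$ is
given by $z\mapsto0$, $i\mapsto i+1$, $p_{i,j}\mapsto i$, $\star\mapsto\star$ and
$s_i\mapsto p_{i,0}$.

We check which tuples~$t$ match each pattern.
\begin{itemize}
\item $\Pred$ needs $t_1=t_4$ and $t_2=t_5$, which selects (ii).
\item $\Col$ needs $t_1=t_5$ and a cell as $t_4$, which selects (iii).
\item $\Row$ needs $t_1=t_2=t_4$ and $t_3=t_5$, which selects (iv).
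\item $\Next$ needs $t_4=t_5$, which selects (v).
\item $\First$ needs $t_1=t_2=t_5$ and a number as $t_3$, which selects (vi).
\end{itemize}
So these relations are as stated, and rules \eqref{r:pred}--\eqref{r:base} hold.
Rules \eqref{r:tie} and~\eqref{r:zero} hold by~(i). Further, $\Succ$ is the
successor relation on~$\NN$, and $\Shift(p_{i,j},p_{i',j'})$ holds iff $j'=j+1$.
Thus \eqref{r:up} and~\eqref{r:down} say that $p_{i,j}$ is marked iff
$p_{i+1,j+1}$ is. Likewise, \eqref{r:up0} and~\eqref{r:down0} say that
$p_{i+1,0}$ is marked iff $i=0$. Both statements are true. \qed

\subsection{Proof of Theorem~\ref{thm:five}: Undecidability}

Fix a deterministic Turing machine with a one-way infinite tape and an
undecidable halting problem. Write its configurations as infinite words, where
the scanned letter is tagged with the state and position~$0$ holds a
marker~$\#$ that is never scanned. Halting configurations repeat forever. There
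is a function~$\delta$ that computes the letter at each position $j\ge1$ of the
next configuration from the current letters at $j-1$, $j$ and $j+1$.

We obtain $\Delta$ by adding the following rules to~$\Delta_0$, for all letters
$\alpha,\beta,\gamma$, where $\square$ is the blank:
\begin{align*}
\In_\square(v),\Succ(v,v')&\to\In_\square(v')\\
\Zero(x),\Row(p,x),\Col(p,v),\In_\alpha(v)&\to T_\alpha(p)\\
\First(x,p)&\to T_\#(p)\\
\left.\begin{array}{r}
T_\alpha(p_1),T_\beta(p_2),T_\gamma(p_3),\Next(p_1,p_2),\Next(p_2,p_3),\\
\Row(p_2,x),\Succ(x,x'),\Row(p,x'),\Same(p_2,p)
\end{array}\right\}&\to T_{\delta(\alpha,\beta,\gamma)}(p)
\end{align*}
We also add $T_\alpha(p)\to\Halt(p)$ for each $\alpha$ tagged with a halting
state. All rules of $\Delta$ are single-head and frontier-one.

Given an input, let $\alpha_0\cdots\alpha_m$ be the initial configuration up to
and including its first blank; all later letters are blank. The fact~$F$
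consists of $\Num(x_0)$, $\Zero(x_0)$, the atoms $\In_{\alpha_j}(x_j)$ for
$j\le m$, and the atoms $R(x_j,x_{j+1},z,x_j,x_{j+1})$ for $j<m$.

In any model of $F\wedge\Delta\wedge\Phi_5$, apply Lemma~\ref{lem:grid} to the
image $n_0$ of~$x_0$. Then $x_j$ is mapped to $h^j(n_0)=n_j$, and
$\Succ(n_j,n_{j+1})$ holds for all~$j$. By induction on~$i$, we have
$T_\alpha(p_{i,j})$ whenever $\alpha$ is the $j$-th letter of the $i$-th
configuration. So the query is entailed if the machine halts.

If it does not halt, take the standard model. Let $\In_\alpha$ hold of the
positions of $\alpha$ in the initial configuration, let $T_\alpha(p_{i,j})$ hold
iff $\alpha$ is the $j$-th letter of the $i$-th configuration, and leave $\Halt$
empty. By Lemma~\ref{lem:standard}, all rules hold, and the tuples~(ii) give a
match of~$F$. This is a countermodel. \qed

\subsection{Proof of Proposition~\ref{prp:empty}: Empty determiners}

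Replace $R$ by a relation $V$ of arity four with the FDs $1\to3$ and $2\to3$.
Make $\Pred$ and $\Col$ binary relations, with the FD $1\to2$ on $\Pred$, and
impose $\emptyset\to1$ on $\Zero$. Define
\[
\Row(p,x):=V(p,p,x,x),\quad
\First(x,p):=\exists s~V(p,s,x,p),\quad
\Next(p,p'):=\exists x~V(p,p',x,p').
\]
Drop rules \eqref{r:tie} and~\eqref{r:zero}. Use the new atoms in the heads of
\eqref{r:pred}--\eqref{r:col}, and $\Pred(x_j,x_{j+1})$ in the fact.

In the proof of Lemma~\ref{lem:grid}, take $N:=\Num$, and let $h$ be the function
given by $\Pred$. Then (a) is the new FD, (c) is immediate, and in (b) the cells
$p_j(x)$ have row~$x$ by the FDs on~$V$, as before. The rest of that proof only
uses (a)--(c). In the standard model, let $V$ consist of the tuples
$(p_{i,j},p_{i,j},i,i)$, $(p_{i,0},s_i,i,p_{i,0})$ and
$(p_{i,j},p_{i,j+1},i,p_{i,j+1})$. Each of the three patterns selects exactly its
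own family. The reduction is otherwise unchanged. \qed

\section{Proofs for Section~\ref{sec:pos}: From Arity Four to Finite Treewidth}
\label{apx:pos}

\subsection{Proof of Lemma~\ref{lem:classify}: Classification}

The apex $A$ is closed, so each non-closed $X\supseteq A$ has
$|\cl(X)|\ge|A|+2$. Also, the closure of a determiner has at least two
positions. Let $r$ be the number of positions outside~$A$.

If $r\le2$, each such $X$ is a key, so the relation is almost keyed.

If $r=3$, then $|A|\le1$, and each such $\cl(X)$ misses at most one position.
Suppose that the relation is not almost keyed. Then two of these closures have
the form $A\cup\{i,j\}$ and $A\cup\{i',j\}$, where $i,i',j$ are the three
positions outside~$A$. Their intersection $A\cup\{j\}$ is closed, so they are the
closures of $A\cup\{i\}$ and $A\cup\{i'\}$. The closure of any determiner
contains~$A$ and, having at least two positions, one of $i,i',j$. Hence it
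contains~$j$. This gives $j\in A$, a contradiction.

If $r=4$, then the arity is four and $A=\emptyset$, so each position is avoided
by the closure of some determiner. If none of these closures had size two, all
four triples would be closed. Then all sets would be closed, and there would be
no FD, contradicting $A=\emptyset$. So we may assume $\cl(\{1\})=\{1,2\}$. The
closure of a determiner that avoids~$2$ also avoids~$1$. It is therefore
$\{3,4\}$, and the relation is split. \qed

\subsection{Proof of Lemma~\ref{lem:glue}: Gluing}

Consider two parts of the same higher-arity relation. Suppose that they have the
same restriction to~$C$, use the same colors, and receive color-preserving
homomorphisms from the same interpretations of size at most~$k$. Then they have
the same substitutes. There are finitely many possibilities for these data, so we
can choose substitutes $\J_P$ whose treewidth has a common bound.

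\paragraph{Construction.}
Take one copy of each $\J_P$ and identify their copies of~$C$. We call the result
the \emph{root piece}. Each element~$y$ will have a \emph{reference}
$\rho(y)\in\dom(\I)$, with $\rho(c)=c$ on the shared set~$C$. For every other
element~$y$, first introduced in a copy of $\J_P$, choose $\rho(y)$ to have
in~$P$ the color of~$y$. For each part $P'\ne P$, take a fresh copy of $\J_{P'}$,
and identify $y$ with an element that has the color of $\rho(y)$ in~$P'$. This is
possible by (Base). Each such copy is a further \emph{piece}. Repeat this for the
new elements, and let $\J$ be the union.

Each element~$y$ lies in exactly one copy of each $\J_P$, where it has the color
of $\rho(y)$ in~$P$. In particular it is assigned a single type, that
of~$\rho(y)$. The pieces form a tree and are glued at single elements. So $\J$ is
countable and has finite treewidth: in the root piece, add $C$ to all bags. The
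fact holds by (Base).

\paragraph{Query and rules.}
Within one piece, any $k$ elements have a type-preserving homomorphism to~$\I$.
This is (Local). In the root piece, the homomorphisms for the different parts
agree on~$C$, because its elements are named.

We claim that every CQ $\phi(x)$ with at most $k$ variables that holds at $y$
in~$\J$ holds at each element of~$\I$ with the type of~$y$. Since types determine
unary relations and components can be treated separately, it suffices to prove
this when $\phi$ describes a connected set $X$ of non-unary tuples around~$y$,
with the unary relations on their elements. We use induction on~$|X|$, the empty
case being clear.

Choose a piece with a tuple of~$X$ that contains~$y$. Map the portion of~$X$ in
this piece to~$\I$ by a type-preserving homomorphism~$\eta$. The other tuples
of~$X$ form smaller connected sets $X_z$, on pairwise disjoint elements, where
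$X_z$ meets the piece only in~$z$. By induction $X_z$ maps to $\I$ with
$z\mapsto\eta(z)$. So $\phi$ holds at $\eta(y)$, and hence at every element of
that type. This proves the claim.

Consequently the query fails in~$\J$. If the body of a rule holds at~$y$, then it
holds at $\rho(y)$ in~$\I$, and so does the head. As the head is simple, it holds
at $\rho(y)$ in some part. It then holds at~$y$ by (Witness).

\paragraph{Arity-two constraints.}
The unary and binary relations of $\J$ form a disjoint union of copies of the
substitute for the binary part, so they have a covering map to those of~$\I$.
Covering maps preserve the truth value of $\GC$ formulas at elements and at pairs
of neighbors, by induction on formulas. Indeed, a quantifier with a binary guard
ranges over an element and its neighbors, where the map is bijective. The other
quantifiers do not count, so surjectivity suffices for them.

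\paragraph{FDs.}
By (FD), it suffices to show that two $R$-tuples from different copies cannot
agree on a determiner~$L$. If they did, the copies would share an element, so
they would belong to different parts $P$ and~$P'$.

If both copies are in the root piece, the values on~$L$ lie in~$C$. By (Local),
both $P$ and $P'$ have a tuple with these values on~$L$. Otherwise the copies
share a single element~$y$, which fills all positions of~$L$. By (Local), the
simple formula ``$x$ fills all positions of $L$ in some $R$-tuple'' is listed in
both colors of~$y$, so it holds at $\rho(y)$ in both $P$ and~$P'$. In either case,
two tuples of~$\I$ in different parts agree on~$L$, which is impossible. \qed

\subsection{Proof of Lemma~\ref{lem:split}: Unraveling}

Let $G$ be a loopless graph on $\dom(\I)$, with a \emph{multiplicity}
$m(a,b)\in\{1,\omega\}$ for each ordered pair of neighbors. We build a
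graph~$G^*$ with a homomorphism $\pi$ to~$G$. Start from the subgraph induced
by~$C$, together with countably many isolated copies of each vertex. Repeatedly
attach fresh leaves, so that in the limit each copy of~$a$ has exactly $m(a,b)$
neighbors that are copies of~$b$. Deleting the edges within~$C$ turns $G^*$ into
a forest. Each vertex gets the color of its image.

For the binary part, let $G$ be its Gaifman graph, with all multiplicities~$1$.
Copy the relations along~$\pi$ to the vertices and edges of~$G^*$. Then $\pi$ is
a covering map, and the result is a substitute.

Now let $P$ be the part of a split relation. Let $f$ and $g$ be the partial
functions given by $1\to2$ and $3\to4$. The \emph{halves} of a tuple~$t$ are
$\{t_1,t_2\}$ and $\{t_3,t_4\}$, and the edges of~$G$ are the halves of size two.
We distinguish two cases.
\begin{itemize}
\item In the \emph{key case}, $\{2,3\}$ or $\{1,4\}$ is a key; by symmetry, say
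$\{2,3\}$. All multiplicities are~$1$.
\item Otherwise we are in the \emph{plain case}. The sets $\{2,3,4\}$ and
$\{1,2,4\}$ are closed, and by intersection so are $\{2\}$, $\{4\}$ and
$\{2,4\}$. Hence the FDs are equivalent to $1\to2$ and $3\to4$, and we assume that
these are the only ones. We set $m(a,b)=1$ if $b$ is $f(a)$ or $g(a)$, and
$m(a,b)=\omega$ otherwise.
\end{itemize}

A \emph{lift} of $t\in P$ is a tuple $u$ with $\pi(u)=t$, with the same
equalities between entries as~$t$, and whose halves are vertices or edges
of~$G^*$. Any set of lifts satisfies the FDs. Indeed, let $u$ and $u'$ agree on
the determiner of $L\to j$. Since $\{1,2\}$ and $\{3,4\}$ are closed, $L$
contains the position~$i$ paired with~$j$. The FD holds in~$P$, so $u_j$ and
$u'_j$ have the same image~$b$. If $b=\pi(u_i)$, both equal~$u_i$. Otherwise both
are neighbors of $u_i$, and $m(\pi(u_i),b)=1$, so they are equal.

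\paragraph{Choosing the lifts.}
Put in $\J$ the vertices of $G^*$ and the tuples of $P$ within~$C$. Enumerate the
pairs of a vertex~$x$ and a non-unary simple formula in its color. For each pair,
pick a tuple $t\in P$ witnessing the formula at $\pi(x)$, and add a lift of~$t$
containing~$x$, as follows. First lift at~$x$ a half that contains $\pi(x)$. If
the other half meets it, lift the other half at the shared vertices. If not, lift
the other half in a component of~$G^*$ that avoids $C$, $x$ and all earlier lifts.
Whenever we choose among infinitely many neighbors, we take one that occurs in no
earlier lift. There are finitely many earlier lifts, so these choices are
possible.

Properties (Base), (Witness) and (FD) hold, and $\pi$ gives (Local).

\paragraph{Treewidth.}
We delete $C$, which lowers the treewidth by at most~$|C|$. For a vertex~$y$
of~$G^*$, let $H_y$ be the following graph on $y$ and its neighbors, minus~$C$.
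It has the edges of $G^*$ at~$y$, and an edge $xv$ for each chosen lift whose
halves are two distinct edges $xy$ and~$vy$.

Remove from $H_y$ the vertex~$y$ and its at most two neighbors that are copies of
$f(\pi(y))$ or $g(\pi(y))$. The remaining edges come from lifts of the form
$(x,y,v,y)$. We can assign each of them injectively to one of its ends. In the key
case we use~$v$, and in the plain case we use an end that occurred in no earlier
lift. So each component of the remaining graph has at most one cycle. That graph
has treewidth at most~$2$, and $H_y$ has treewidth at most~$5$.

The graphs $H_y$ are glued along edges or vertices, following the forest
underlying~$G^*$. Their union therefore has treewidth at most~$5$, and it
accounts for all lifts whose halves meet. Each other lift links a vertex or edge
to a vertex or edge in a component not used before. These links form a forest on
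the components, and each needs one more bag of size at most four. So $\J$ has
treewidth at most $|C|+5$. \qed

\subsection{Proof of Lemma~\ref{lem:keyed}: Relaxing}

Let $P$ be a part of an almost keyed relation, with apex~$A$ and
position~$\ell$. Call two tuples \emph{equivalent} if they agree
outside~$\ell$. If $L\to j$ is an FD with $j\notin A$, then $L\cup A$ is not
closed. As all tuples of~$P$ agree on~$A$, we obtain:
\begin{equation}
\text{if $L\to j$ is an FD with $j\notin A$, then tuples that agree on $L$ are
equivalent.}
\tag{$\dagger$}
\end{equation}

Let $C_0$ be a finite set that contains $C$, the values on the apex, and an
element of each color. For each non-unary simple formula and each element~$a$
that satisfies it in~$P$, select one tuple showing this. We call these tuples the
\emph{witnesses} of~$a$, and order them by a fixed order on the formulas. Record
the selection and the colors in finitely many new relations, and let $\M$ be an
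$\aleph_1$-saturated elementary extension of the result.

In~$\M$, the FDs and $(\dagger)$ hold, all tuples have the same values on~$A$,
and each element has witnesses for the formulas in its color. Every finite
substructure of~$\M$ has a color-preserving homomorphism to~$P$. From now on,
tuples and elements are those of~$\M$.

\paragraph{Blocks and states.}
The \emph{block} $B(t)$ of a tuple~$t$ consists of $t$ and of all tuples
equivalent to~$t$ that are witnesses of some $t_i$ with $i\ne\ell$. Blocks have
bounded size, and:
\begin{equation}
\text{if $b$ occurs in $B(t)$, then $B(t)$ contains all witnesses of $b$ that are
equivalent to $t$.}
\tag{$\ddagger$}
\end{equation}
This holds by definition if $b=t_i$ for some $i\ne\ell$. Otherwise $b$ can only
occur at position~$\ell$ in a tuple equivalent to~$t$. There is then just one such
tuple containing~$b$, and it is in $B(t)$.

A \emph{state} is a pair $s=(a,t)$ where $t$ is a witness of~$a$. We call $a$ its
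\emph{entry}, and write $B(s):=B(t)$. For each element $b\ne a$ of $B(s)$, and
each equivalence class other than that of~$t$ which contains a witness of~$b$,
the state $s$ has a \emph{child} $(b,t')$, where $t'$ is the first witness of $b$
in that class. The number of children is bounded.

We define inductively when an element $b$ of $B(s)$ is \emph{forced in}~$s$:
\begin{itemize}
\item if $b\in C_0$;
\item if $b=u_j$ for a tuple $u\in B(s)$ and an FD $L\to j$ such that $u_i$ is
forced in~$s$ for all $i\in L$;
\item if $b$ is the entry of a child of $s$, and is forced in that child.
\end{itemize}
For each~$m$, being forced by a derivation of height at most~$m$ is a first-order
property of $b$ and~$s$, with parameters in~$C_0$. By the FDs, forced elements are
definable from~$C_0$. So they lie in the countable set $\dom(P)$.

\paragraph{A finite set of states.}
We write $s'\preceq_0 s$ if there is a color-preserving isomorphism
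$\theta\colon B(s')\to B(s)$ that maps entry to entry, such that each element
forced in~$s'$ is fixed by~$\theta$ and is forced in~$s$. We write
$s'\preceq_{d+1}s$ if there is such a~$\theta$ together with an injection from
the children of~$s'$ to those of~$s$, which maps each child~$r'$ with entry~$b$ to
a child~$r$ with entry $\theta(b)$ and $r'\preceq_d r$. By induction on~$d$, these
relations are reflexive and transitive, and $\preceq_{d+1}$ implies $\preceq_d$.

\begin{lemma}
\label{lem:basis}
There is a finite set $S$ of states such that every state $s$ has some $s'\in S$
with $s'\preceq_k s$.
\end{lemma}

\begin{proof}
Fix a state $s'$ and $m\in\NN$. Consider the condition on~$s$ that
$s'\preceq_k s$, where all elements required to be forced in $s$ or its
descendants must have derivations of height at most~$m$. This is expressed by a
first-order formula $\chi_{s',m}(s)$. Indeed, it only refers to the isomorphism
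types of finitely many blocks, to how they are attached, and to the identity of
finitely many forced elements. Its parameters lie in $\dom(P)$, so there are
countably many such formulas in all.

Every state $s$ satisfies $\chi_{s,m}$ for large enough~$m$. So no tuple of~$\M$
is a state and satisfies the negations of all these formulas. By saturation,
finitely many of them cover all states. Take one corresponding $s'$ for each.
\end{proof}

\paragraph{Construction.}
Let $D$ be the finite set consisting of $C_0$ and the elements forced in states
of~$S$. The \emph{root block} $B_0$ consists of the elements of~$D$ and of all
blocks $B(t)$, where $t$ is a witness of an element of~$D$ or a tuple within~$C$.
It is finite.

We build a tree whose root carries $B_0$. Every other node~$\nu$ is created with
a state $\old(\nu)$, and we choose $\new(\nu)\in S$ with
$\new(\nu)\preceq_k\old(\nu)$ by Lemma~\ref{lem:basis}. The nodes are created as
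follows.
\begin{itemize}
\item The root has a child for each element $b\notin D$ of $B_0$ and each class
that contains a witness of~$b$, but no tuple of~$B_0$ in which $b$ occurs. Its old
state is $(b,t')$, for the first witness~$t'$ of~$b$ in that class.
\item Any other node~$\nu$ has a child for each child state of $\new(\nu)$ whose
entry is not forced in $\new(\nu)$. This child state is its old state.
\end{itemize}

The entry of $\new(\nu)$ is never forced in $\new(\nu)$. Otherwise it would lie
in~$D$, would equal the entry $b$ of $\old(\nu)$, and would be forced in
$\old(\nu)$. If the parent of~$\nu$ is the root, this contradicts $b\notin D$. If
not, it makes $b$ forced in the new state of the parent, which we excluded.

The interpretation~$\J$ is the union of $B_0$ and of one copy of $B(\new(\nu))$
for each other node~$\nu$. In this copy, forced elements are kept as they are. The
entry is identified with the parent's copy of the entry of $\old(\nu)$. All other
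elements are replaced by fresh ones of the same color. Thus the elements of the
copy that lie in~$D$ are exactly the forced ones. An element outside~$D$ occurs
only at the node where it is introduced, and as the entry at children of that
node.

The blocks, each extended with~$D$, form a tree decomposition of finite width.
Property (Base) holds by the choice of $C_0$ and~$B_0$. For (Witness), elements
of~$D$ have their witnesses in~$B_0$. Any other element is introduced as an
element~$b$ of $B_0$, or as a copy of an unforced element~$b$ of some block.
By~$(\ddagger)$, each witness of~$b$ is in that block or in the block of a child
state with entry~$b$. In the second case, an isomorphic block is attached to the
element in~$\J$.

\paragraph{Local homomorphisms.}
For each node~$\nu$ we define a color-preserving homomorphism $\eta_\nu$ to~$\M$,
on the blocks at $\nu$ and at its descendants at distance at most~$k$.

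Suppose first that $\nu$ is not the root. To each descendant~$\mu$ at distance
$e\le k$ we assign a state $s_\mu$ with $\new(\mu)\preceq_{k-e}s_\mu$, starting
with $s_\nu:=\old(\nu)$. Fix an isomorphism and, if $e<k$, an injection that
witness this relation. For a child $\mu'$ of~$\mu$, let $s_{\mu'}$ be the image of
$\old(\mu')$ under the injection. Transitivity gives
$\new(\mu')\preceq_{k-e-1}s_{\mu'}$. The isomorphisms fix forced elements and
agree on entries, so together they define $\eta_\nu$. If $\nu$ is the root, let
$\eta_\nu$ be the identity on~$B_0$, extended by the maps just defined for its
children.

In both cases $\eta_\nu$ fixes the elements of~$D$ and is injective on each block.
Moreover, let $y\notin D$ be introduced at~$\nu$. Then $\eta_\nu$ maps tuples that
contain~$y$ and come from different nodes to inequivalent tuples. This follows
from the definition of children and the injectivity required by~$\preceq$.

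\paragraph{Property (Local).}
Restrict $\J$ to a set $X$ of at most $k$ elements. Let $Y$ be a connected
component of its Gaifman graph after deleting~$D$. Adjacent elements of~$Y$ are
introduced at equal or adjacent nodes. So there is a highest node~$\nu$ that
introduces an element of~$Y$, and all tuples that meet~$Y$ lie at distance at most
$k$ below it. Map $Y$ by $\eta_\nu$, do the same for the other components, and fix
$X\cap D$. Tuples of~$\J$ within~$D$ are tuples of~$\M$, so this is a
color-preserving homomorphism to~$\M$. Its image is finite, and hence maps to~$P$.

\paragraph{Property (FD).}
Let $u$ and $u'$ be tuples of~$\J$ that agree on the determiner of $L\to j$. If
$j\in A$, they agree on~$j$, as the values on the apex are always forced. So assume
$j\notin A$.

Suppose that all their values on $L$ lie in~$D$. Then each of $u,u'$ agrees on
$L\cup\{j\}$ with a tuple of~$\M$. This is clear at the root. At any other node,
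the values on~$L$ are forced, so the value at~$j$ is forced too and was kept. As
$\M$ satisfies the FD, $u_j=u'_j$.

Otherwise, some value $y\notin D$ occurs in both tuples. Let $\nu$ be the node
that introduces~$y$. The tuples $\eta_\nu(u)$ and $\eta_\nu(u')$ agree on~$L$, so
they agree on~$j$, and they are equivalent by~$(\dagger)$. Hence $u$ and $u'$ come
from the same node. As $\eta_\nu$ is injective on its block, $u_j=u'_j$.

Thus $\J$ is a substitute for~$P$. \qed

\end{document}
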